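# A Square-Root Threshold for Column Generation in the Optimal Parts Grouping Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In order to process n parts on an NC machine tool with few tool modules, Hirabayashi, Suzuki and Tsuchiya proposed to generate the modules from the shadow prices of a set covering LP. In this paper we determine how fast this procedure approaches the optimum when each LP is solved exactly, one best column is added per iteration, and no column is deleted. After at most √(2n) added columns, the restricted LP is within a factor √(2n) of the full LP. For 2 ≤ ρ ≤ √n/11, the number of iterations needed to come within a factor ρ lies between 2^{Ω(n/ρ²)} and ρ^{O(n/ρ²)}, in the worst case over instances, starting columns and ties. This worst case is polynomial exactly when ρ = Ω(√n). For n^{3/7} ≤ ρ ≤ c√(n/log n), with c a small constant, the lower bound is attained from suitable starting columns without any tie, even if each part needs just one tool of its own. From the singleton columns, for each fixed 0 < ε ≤ 1/4 and large n, the factor can exceed n^{1/2−ε} for 2^{n^{ε/6}} iterations, however ties are broken.

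## 1. Introduction

The magazine of a numerically controlled (NC) machine tool holds a limited number of tools, and the machine stands idle while they are exchanged. Parts are therefore collected into families, each of which can be processed with one magazine load, or *tool module*. Hirabayashi, Suzuki and Tsuchiya [7] formulated two problems in this setting. The *optimal parts grouping problem* (OPGP) asks for the least number of modules that process all parts. The *optimal tool module design problem* (OTMP) asks for one module whose parts have the largest total profit.

They gave an algorithm for the OTMP and proposed to use it for the OPGP by column generation. One solves the set covering LP over the known families, takes its shadow prices as profits, adds the family of an optimal module, and repeats. The hope is that few families have to be generated. Crama and Oerlemans [1] developed this approach computationally, and the same procedure is now standard for covering problems in general. The worst case of heuristics for the two problems was studied in [2].

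Seen from the dual, the procedure is Kelley's cutting plane method [10]. Its slow final convergence is a familiar observation [13], and Dadush et al. [3] remark that it has no general quantitative guarantee. For general convex functions there is an example with exponentially many iterations, in which the minimizers are chosen adversely [14, Section 3.3.2]. A lower bound linear in the number of rows is known for the boosting version [17], and Klein and Young [11] give polynomial lower bounds for all methods of Dantzig–Wolfe type. Zhang and Sandholm [18] prove exponential bounds for the related double oracle algorithm, on games with exponentially many rows as well as columns. These results do not tell us what quality the procedure guarantees on a covering problem with n rows after a given number of iterations.

In this paper we answer that question up to a logarithmic factor in the exponent. A factor √(2n) is always reached within √(2n) iterations, and a smaller factor ρ ≥ 2 within ρ^{O(n/ρ²)} iterations (Theorem 1). These bounds hold for every set covering problem with unit costs. Conversely, for ρ ≤ √n/11, as many as 2^{Ω(n/ρ²)} iterations may be needed if the starting columns and the dual solutions are chosen adversely (Theorem 2).

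One may suspect that a good choice among the dual optima, or a natural start, removes the threshold at √n. Our main results show that, up to a factor n^ε, no choice of dual optima does, even from the singleton columns.

- For n^{3/7} ≤ ρ ≤ c√(n/log n), suitable starting columns force 2^{Ω(n/ρ²)} iterations in which the dual optimum and the best module are both unique (Theorem 3). In this instance the OTMP is solved by sorting.
- There are instances on which every run from the singleton columns stays above n^{1/2−ε} times the optimum for 2^{n^{ε/6}} iterations, for fixed 0 < ε ≤ 1/4 and large n (Theorem 4).

All our lower bounds compare the restricted LP with the *integer* optimum. Hence no grouping assembled from the columns generated so far can do better than these factors.

Several ideas are borrowed. The upper bound combines the argument of the Johnson bound [8] with the counting of own subsets in cover-free families [5]. Codes are turned into set systems as in [9]. The counter of Section 5 uses the fact that an initial segment of the lexicographic order is cut out by few inequalities (cf. [6]), and the simulation of circuits by LPs [4]. Encodings of general LPs in relaxations of covering problems appear in [16].

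## 2. Description of the Problem

Let M be the set of tools, N the set of parts, I(j) ⊂ M the set of tools needed by part j, and k the magazine size. A *module* is a set S ⊂ M with |S| ≤ k. Its *column* is

$$F(S)=\{j\in N \mid I(j)\subset S\}.$$

We write π(F) for the sum of π_j over j ∈ F. For a set R of columns covering N, the restricted LP and its dual are

$$(P_R)\qquad \text{minimize}\ \sum_{F\in R}y_F\quad\text{subject to}\quad \sum_{F\in R:\,j\in F}y_F\ge 1\ \ (j\in N),\quad y\ge 0,$$

$$(D_R)\qquad \text{maximize}\ \pi(N)\quad\text{subject to}\quad \pi(F)\le 1\ \ (F\in R),\quad \pi\ge 0.$$

The redundant bounds y_F ≤ 1 are omitted, as usual. Let z\* be the common value when R contains all columns, and let opt be the optimal value of the OPGP. Then z\* ≤ opt.

**Algorithm CG.**

(step 1) Take a set R of starting columns which covers N. Let t = 1.

(step 2) Find an optimal solution π^t of (D_R), and let z_t = π^t(N).

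(step 3) Solve the OTMP with profits π^t, that is, find a module S maximizing π^t(F(S)). Let F_t = F(S).

(step 4) If π^t(F_t) ≤ 1, stop. Otherwise add F_t to R, increase t by 1 and go to step 2.

A *run* is any execution of the algorithm, with any choices in steps 2 and 3. The values z_t do not increase. For ρ ≥ 1 we call iteration t *ρ-far* if z_t > ρz\*. The vector π^t/π^t(F_t) is feasible for the dual with all columns, so

$$\pi^t(F_t)>\rho\quad\text{in every ρ-far iteration.}\tag{2.1}$$

We denote by T(n,ρ) the largest number of ρ-far iterations, over all instances with at most n parts, all starting columns and all runs.

## 3. Upper Bound on the Number of Iterations

In this section we use only (2.1) and the following consequences of dual feasibility:

$$0\le \pi^t_j\le 1,\qquad \pi^t(F_s)\le 1\quad (s<t).\tag{3.1}$$

The results therefore apply to every set covering problem with unit costs.

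**Lemma 1.** Let τ > 0 and θ = τ²/(2n). Suppose that x¹,…,x^T ∈ [0,θ]^n each have coordinate sum τ, and that ⟨x^s,x^t⟩ ≤ θ for s ≠ t. Then T ≤ τ.

*Proof:* We have ‖x^t‖² ≤ θτ. By the Cauchy–Schwarz inequality,

$$2\theta T^2=\frac{(T\tau)^2}{n}\le\Big\|\sum_t x^t\Big\|^2\le T\theta\tau+T^2\theta .$$

Hence T ≤ τ. □

**Theorem 1.** If ρ ≥ √(2n), then T(n,ρ) ≤ √(2n). If 2 ≤ ρ ≤ √(2n), then

$$T(n,\rho)\le \rho+(2\rho^2)^{10n/\rho^2}.$$

*Proof:* Let ρ ≥ √(2n). For each ρ-far iteration t, restrict π^t to F_t and scale it down to a vector x^t of sum √(2n). By (3.1), ⟨x^s,x^t⟩ ≤ π^t(F_s) ≤ 1 for s < t. Lemma 1 applies with θ = 1.

Now let 2 ≤ ρ ≤ √(2n). Put τ = ρ − 1, θ = τ²/(2n) and r = ⌊1/θ⌋ + 1. For each ρ-far iteration let H_t = {j ∈ F_t | π^t_j > θ}. We count two kinds of iterations.

(1) Suppose π^t(H_t) ≤ 1. Then π^t(F_t∖H_t) > τ. Restrict π^t to F_t∖H_t and scale it down to a vector x^t of sum τ. Its entries are at most θ, and ⟨x^s,x^t⟩ ≤ θπ^t(F_s) ≤ θ for s < t. By Lemma 1 there are at most τ such iterations.

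(2) Suppose π^t(H_t) > 1. Let A_t = H_t if |H_t| ≤ r, and otherwise let A_t consist of r elements of H_t. In both cases π^t(A_t) > 1. Thus A_t lies in F_t but, by (3.1), in no earlier F_s. Hence the sets A_t are distinct, and each has at most r elements.

We have 2n/ρ² ≤ r ≤ 10n/ρ². The number of sets with at most r elements is at most (en/r)^r if r ≤ n, and at most 2^r otherwise. Both are at most (2ρ²)^r. □

## 4. Lower Bound by Codes

In this section we show that Theorem 1 is nearly best possible when the dual optimum may be chosen adversely.

**Lemma 2.** Let L ≥ 1, and let D be a positive multiple of 2(L+1). Suppose that there are T words of length D over q symbols, any two of which agree in at most L positions. Then there are an instance with Dq parts and opt ≤ 2, starting columns, and a run with z_1 = … = z_T = D/L.

*Proof:* The parts form D classes of size q, one class for each position and one part for each symbol. Each class has q tools needed by all its parts, and each part has one more tool of its own. Let k = D(q+1). Any D/2 whole classes need Dq ≤ k tools, so opt ≤ 2.

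Divide the classes into groups of L+1. The starting columns are the unions of L classes from one group. Giving each of them weight 1/L shows that z_t ≤ D/L for all t.

A word selects one part from each class. In iteration t, give price 1/L to the parts selected by the t-th word and price 0 to the others. Assume inductively that the added columns are those selected by the earlier words. The prices are then feasible and have sum D/L, so they are optimal. The D selected parts need exactly k tools. These tools form the only optimal module, and it processes no other part. This completes the induction. □

**Theorem 2.** For 2 ≤ ρ ≤ √n/11,

$$T(n,\rho)\ \ge\ \max\Big\{\,2^{\lfloor n/(54\rho^2)\rfloor},\ \ (\sqrt n/5)^{\lfloor\sqrt n/(5\rho)\rfloor}\Big\}.$$

The instances have opt ≤ 2, and z_t > 2ρ in all the iterations counted.

*Proof:* We apply Lemma 2 with D = 2⌈ρ⌉(L+1). Then D/L > 2ρ and D ≤ 3ρ(L+1). Both choices of L below are at least 1.

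First take L+1 = ⌊n/(54ρ²)⌋ and q = 12⌈ρ⌉, so that Dq ≤ n. Choose words greedily. Each chosen word excludes at most $\binom{D}{L+1}q^{D-L-1}$ words, so the number chosen is at least

$$q^{L+1}\Big/\binom{D}{L+1}\ \ge\ \Big(\frac{q}{2e\lceil\rho\rceil}\Big)^{L+1}\ \ge\ 2^{L+1}.$$

Next take L+1 = ⌊√n/(5ρ)⌋, and let q be the power of two with D ≤ q < 2D. Then Dq ≤ n and q ≥ √n/5. Evaluating the polynomials of degree at most L at D points of the field GF(q) gives q^{L+1} suitable words. □

**Corollary 1.** Let ρ(n) ≥ 2. Then T(n,ρ(n)) is bounded by a polynomial in n if and only if ρ(n) = Ω(√n).

*Proof:* Theorem 1 gives sufficiency, and the second bound of Theorem 2 gives necessity. □

For example, take D = 12, q = 16, L = 3 and the polynomials of degree at most 3. The instance has 192 parts, 384 tools and k = 204. Two modules suffice, yet a run stays at the value 4 for 65,536 iterations.

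## 5. A Binary Counter Made of Columns

In Lemma 2 the dual has many optimal solutions, and we picked bad ones. In this section we construct starting columns which leave no choice.

We first explain the outline. The dual solution stores a string v of d bits, and the objective makes v lexicographically as large as the present columns allow. Boolean circuits, written as columns, compute a code word of v and put the k largest prices on it. Once that word is added as a column, it excludes v but no smaller string. Thus the algorithm counts down through all nonzero strings.

Fix integers d ≥ 100 and q = 2^b with d³ ≤ q ≤ 2^d. Put

$$\Lambda=16d,\qquad k=dq+\Lambda+1,\qquad a=(\Lambda+1)d^2,\qquad K=4a+1 .$$

A *state* is a nonzero v ∈ {0,1}^d. We write v_{<i} for v_1…v_{i−1}, and u ≻ v if u is lexicographically larger than v. The *level* ℓ(v) is the position of the last 1 in v, and the *stem* is p(v) = v_{<ℓ(v)}. Every string p of length less than d is the stem of exactly one state, namely p10…0.

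**Lemma 3.** There are maps σ_1,…,σ_{dq} from the states to {0,1}^{b+1} with the following properties.

(a) If u ≠ v, then σ_α(u) = σ_α(v) for at most 7d indices α.

(b) If p(u) is a proper prefix of p(v), then σ_α(u) ≠ σ_α(v) for every α.

(c) Each σ_α is computed by a Boolean circuit with O(d³) gates of fan-in at most two.

*Proof:* We choose the maps independently as follows. Identify {0,1}^d with GF(2^d), and take a uniformly random polynomial of degree at most 3 over this field. For a stem p, let h(p) be the first b bits of its value at p10…0. The values of h at any four distinct stems are independent and uniform.

Let v have stem p. If h(p) differs from h(r) for every proper prefix r of p, put σ(v) = (0,h(p)). Otherwise put σ(v) = (1,|p|), where the length |p| is written with b bits. Property (b) is immediate. Property (c) holds because σ(v) needs at most d evaluations of h, each with O(d²) gates, followed by comparisons.

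Let p ≠ p′ be stems. The probability that h(p) = h(p′) is 1/q. The only other way for their labels to agree is that |p| = |p′|, h(p) = h(r) and h(p′) = h(r′), for proper prefixes r of p and r′ of p′. In that case p and p′ differ from both r and r′, so this event has probability at most d²/q² ≤ 1/q. The probability of at least 7d agreements is therefore at most

$$\binom{dq}{7d}\Big(\frac2q\Big)^{7d}\le\Big(\frac{2e}{7}\Big)^{7d}<4^{-d}.$$

There are fewer than 4^d pairs of states, so some choice satisfies (a). □

We now define a set N_0 of parts, a collection R_0 of its subsets, and a price vector x^v for each state v. The subsets will be realized as columns in Section 6, and we already call them so. Prices are scaled as x = Λπ, so that a column C imposes x(C) ≤ Λ.

Most parts belong to disjoint sets called *registers*. Each register has a *mass*, 1 or 2, which is its total price under x^v. A *bit* G is a register {G⁰,G¹} of mass 1. We say that it *holds* γ ∈ [0,1] if x^v(G¹) = γ. A *rule* is an inequality x(C) ≤ β, where C is a set of parts and β ∈ {0,1,2}. Rules are turned into columns in (6).

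**Construction.**

(1) *State bits and gates.* Bits X_1,…,X_d hold v_1,…,v_d. A *gate* is a bit G holding a Boolean function φ of r ≤ 2 distinct inputs G_1,…,G_r, which are state bits or earlier gates. We allow r = 0. For each γ ∈ {0,1}^r, the gate has the rule

$$x(G_1^{\gamma_1})+\dots+x(G_r^{\gamma_r})+x(G^{1-\varphi(\gamma)})\le r.\tag{5.1}$$

(2) *Displays.* For α = 1,…,dq, the *display* Y_α is a register of mass 2 whose 2q parts are indexed by {0,1}^{b+1}. Under x^v, the part with index σ_α(v) has price 2. For each coordinate t, the circuit of Lemma 3 supplies two distinct gates G and G̃, both holding the t-th bit of σ_α(v). For γ = 0,1 we impose

$$x(\{c\in Y_\alpha\mid c_t=\gamma\})+x(G^{1-\gamma})+x(\tilde G^{1-\gamma})\le 2.\tag{5.2}$$

(3) *Lamps.* Let 𝔽 be the field of characteristic two with Λ < |𝔽| ≤ 2Λ, and let ξ_0,…,ξ_Λ be distinct elements of it. For a binary string p put f_p(ξ) = Σ_j p_j ξ^{j−1}. For each i ∈ {1,…,d}, ν ∈ {0,…,Λ} and c ∈ 𝔽, a gate H_{iνc} holds the truth value of

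$$f_{v_{<i}}(\xi_\nu)=c .$$

This is a conjunction of log₂|𝔽| ≤ d/2 parity conditions. We compute it by a formula (a tree of gates) with at most d² gates and at most d² leaves, all leaves being among X_1,…,X_{i−1}.

Let A = H_{iνc} if ν ≥ 1, and let A be the AND gate of H_{i0c} and X_i if ν = 0. Let B be another gate, which holds 1 exactly when H_{iνc} holds 1 and ℓ(v) = i. The *lamp* (i,ν,c) is a register {y,y′,y″} of mass 2 with the rules

$$x(y')+x(A^1)\le1,\qquad x(y'')+x(B^1)\le 1,\qquad x(y)+x(A^0)+x(B^0)\le 2.\tag{5.3}$$

Its prices under x^v make these three rules tight. In particular, the price of y = y_{iνc} is the sum of the values held by A and B.

(4) *Lexicographic weights.* Put ζ_d = 0 and ζ_{i−1} = (v_i+ζ_i)/K, so that ζ_0 = Σ_i K^{−i}v_i. For 0 ≤ i ≤ d, a bit Z_i holds ζ_i. For 1 ≤ i ≤ d and 1 ≤ h ≤ K, a bit W_{ih} holds ζ_{i−1}. The rules are

$$x(Z_d^1)\le0,\qquad x(Z_{i-1}^1)+x(W_{ih}^0)\le1,\qquad \sum_{h=1}^K x(W_{ih}^1)+x(X_i^0)+x(Z_i^0)\le2.\tag{5.4}$$

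(5) *Groups.* An *idle* register of mass μ consists of μ parts, each of price 1 under x^v. If μ = 2, each of its parts j has the rule x(j) ≤ 1. Divide the registers of mass μ into *groups* of Λ/μ + 1, with at most one display in each group, adding idle registers as needed. Add one further group of idle registers of mass 1, whose Λ+1 parts we call the *ballast*. For every register, the union of the other registers in its group is a column.

(6) *Columns for the rules.* A rule x(C) ≤ β gives the column consisting of C and Λ − β ballast parts.

(7) *The objective block.* There are 8Λ+1 further parts g_0,…,g_{8Λ}, which belong to no register. For each h, all of these parts except g_h form a column. The column omitting g_0 also contains Z_0⁰. With w = 1 − ζ_0, put

$$x^v(g_h)=\frac{\Lambda-w}{8\Lambda}\quad(h\ge1),\qquad x^v(g_0)=\frac{\Lambda-w}{8\Lambda}+w .$$

This completes the construction. There are O(d⁴q) registers, and only the dq displays have more than three parts. Since d³ ≤ q,

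$$k<|N_0|=O(dq^2),\qquad |R_0|=O(d^4q).\tag{5.5}$$

The columns cover N_0. Each has at most k parts: a group column has at most 2q+32d, a rule column at most max(q,K)+2+Λ with K ≤ 65d³, and a column in (7) at most 8Λ+1.

For a state v, define the set of k parts

$$F_v=\{\text{part }\sigma_\alpha(v)\text{ of }Y_\alpha\mid 1\le\alpha\le dq\}\ \cup\ \{y_{\ell(v),\,\nu,\,f_{p(v)}(\xi_\nu)}\mid 0\le\nu\le\Lambda\},$$

and consider the problem

$$(D_v)\qquad\text{maximize } x(N_0)\quad\text{subject to}\quad x(C)\le\Lambda\ \ (C\in R_0\cup\{F_u\mid u\succ v\}),\quad x\ge0 .$$

The next two lemmas remain true, with the same proofs, if more groups of idle registers are added in (5).

**Lemma 4.** The vector x^v is feasible for (D_v). It equals 2 on F_v and is less than 2 elsewhere.

*Proof:* By construction, x^v satisfies every rule and makes the columns in (5) and (7) tight. Each ballast part has price 1, so the columns in (6) are satisfied too. The parts of price 2 are one part in each display and the parts y of the lamps whose gates A and B both hold 1. These are exactly the parts of F_v. Every other price is at most 9/8.

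Let u ≻ v, i = ℓ(u) and p = p(u). We must show x^v(F_u) ≤ Λ.

Suppose v_{<i} ≠ p. Then f_p and f_{v_{<i}} are distinct polynomials of degree less than d, so at most d lamp parts of F_u have a positive price. By Lemma 3(a), at most 7d display parts do. Hence x^v(F_u) ≤ 16d = Λ.

Suppose v_{<i} = p. Since v ≺ u = p10…0, we have v_i = 0, and so ℓ(v) ≠ i. The stems p(u) and p(v) are then distinct prefixes of v. By Lemma 3(b), all display parts of F_u have price 0. Its lamp parts have price 1 for ν ≥ 1 and price 0 for ν = 0. Hence x^v(F_u) = Λ. □

**Lemma 5.** The vector x^v is the only optimal solution of (D_v).

*Proof:* Let x be feasible. Let s ≥ 0 be the total slack of the group columns, and s′ ≥ 0 the total slack of the columns in (7). Put

$$e_i=x(X_i^{1-v_i}),\qquad E_i=\sum_{j<i}e_j,\qquad E=\sum_{i=1}^dK^{-i}e_i .$$

We will show that x loses a positive multiple of s + s′ + E/2 against x^v.

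*Registers and rules.* Consider a group of L+1 registers of mass μ = Λ/L, and let s_Γ be the total slack of its columns. Summing over these columns shows that the group has total price

$$(L+1)\mu-s_\Gamma/L.\tag{5.6}$$

Any L of its registers have total price at most Λ, so each register has price at least μ − s/L ≥ μ − s. In particular, each ballast part has price at least 1 − s/Λ. Therefore every rule x(C) ≤ β holds in the relaxed form x(C) ≤ β + s.

*Gates.* For a gate or state bit G holding γ, put δ(G) = 1 − x(G^γ). Then δ(X_j) ≤ e_j + s. Rule (5.1), for the values that the inputs hold, gives

$$\delta(G)\le\delta(G_1)+\dots+\delta(G_r)+2s.\tag{5.7}$$

Applying this along the formula for H_{iνc}, we obtain

$$\delta(H_{i\nu c})\le\Delta_i,\qquad\text{where }\Delta_i=d^2(E_i+3s).$$

*Added columns.* Let v_i = 0. The state u = v_{<i}10…0 satisfies u ≻ v, so x(F_u) ≤ Λ. Consider the Λ+1 lamps that meet F_u. Each of their gates H holds 1. Hence x(A¹) ≥ 1 − Δ_i for ν ≥ 1. For ν = 0, rule (5.1) of the AND gate with γ = (1,1) gives x(A¹) ≥ e_i − Δ_i − 2s. A lamp has total price at least 2 − s, so the first two rules in (5.3) give x(y) ≥ x(A¹) − 3s. Therefore

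$$\Lambda\ge x(F_u)\ge\Lambda(1-\Delta_i-3s)+e_i-\Delta_i-5s .$$

It follows that e_i ≤ (Λ+1)(Δ_i+5s), and so

$$e_i\le a(E_i+4s)\qquad\text{whenever }v_i=0.\tag{5.8}$$

Multiply (5.8) by K^{−i} and sum. Since a/(K−1) = 1/4, we get Σ_{i: v_i=0} K^{−i}e_i ≤ E/4 + s. Thus

$$\sum_{i=1}^d K^{-i}(-1)^{v_i}e_i\le -E/2+2s.\tag{5.9}$$

*Lexicographic weights.* Put η_i = x(Z_i¹) − ζ_i. The second rule in (5.4) gives x(W_{ih}¹) ≥ x(Z_{i−1}¹) − 2s. We also have

$$1-x(X_i^0)\le v_i+(-1)^{v_i}e_i+s,\qquad 1-x(Z_i^0)\le x(Z_i^1)+s .$$

Substituting these into the third rule, and using (2K+3)/K ≤ 3, yields

$$\eta_{i-1}\le\frac{(-1)^{v_i}e_i+\eta_i}{K}+3s.\tag{5.10}$$

The first rule gives η_d ≤ s. When (5.10) is iterated, the terms in s add up to at most 4s. By (5.9), η_0 ≤ −E/2 + 6s. Hence

$$x(Z_0^0)\ge 1-\zeta_0+E/2-7s.\tag{5.11}$$

*The objective.* Summing over the columns in (7) shows that the parts g_h have total price

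$$\frac{(8\Lambda+1)\Lambda-x(Z_0^0)-s'}{8\Lambda}.$$

Together with (5.6) and (5.11), this gives

$$x(N_0)-x^v(N_0)\ \le\ -\frac{s}{\Lambda}-\frac{x(Z_0^0)-(1-\zeta_0)+s'}{8\Lambda}\ \le\ -\frac{s+s'+E/2}{8\Lambda}.$$

Thus x^v is optimal. Moreover, every optimal x has s = s′ = E = 0 and x(Z_0⁰) = 1 − ζ_0.

*Uniqueness.* For such an x, every register has exactly its mass and every rule holds without relaxation. The vectors x and x^v agree on the state bits because E = 0, and then on all gates by (5.7). They agree on the displays by (5.2), on the lamps by (5.3), and on the idle registers by their masses and rules.

We have η_0 = η_d = 0, and (5.10) now reads η_{i−1} ≤ η_i/K. Reading this chain from both ends gives η_i = 0 for all i. Then (5.4) forces x(W_{ih}¹) = ζ_{i−1}. Finally, the tight columns in (7) determine every x(g_h). Hence x = x^v. □

## 6. Lower Bounds for Every Choice of Dual Solutions

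In this section we place the counter in two instances of the OPGP. The first is as simple as an instance can be.

**Theorem 3.** There is a constant c > 0 such that the following holds for all sufficiently large n and all ρ with n^{3/7} ≤ ρ ≤ c√(n/log n). There are an instance with at most n parts, each needing just one tool of its own, and a set of starting columns, such that in each of the first 2^{cn/ρ²} iterations of Algorithm CG:

(a) the optimal solution of (D_R) is unique;

(b) the optimal module is unique;

(c) z_t > ρ·opt.

*Proof:* Take the construction of Section 5. Add groups of idle registers of mass 1 until such registers make up at least half of the parts. By (5.5), the number n′ of parts satisfies k < n′ ≤ Cdq² for an absolute constant C ≥ 1. Give each part its own tool and let the magazine size be k. The columns are then all sets of at most k parts, and opt = ⌈n′/k⌉ ≤ 2n′/k. Start from R_0.

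Suppose that the columns added so far are the F_u with u ≻ v. This holds at the start for v = 11…1. By Lemma 5, the only dual optimum is x^v/Λ. By Lemma 4, the only optimal module is that of F_v, and its profit is 2k/Λ > 1. By induction the algorithm passes through all 2^d − 1 states in decreasing order. In each of these iterations the idle parts give z_t ≥ n′/(2Λ), so

$$z_t/\mathrm{opt}\ \ge\ k/(4\Lambda)\ >\ q/64 .$$

It remains to choose the parameters. Let q be the power of two with 64ρ ≤ q < 128ρ, and let d = ⌊n/(Cq²)⌋. Since ρ ≥ n^{3/7}, we have d³ ≤ n³/ρ⁶ ≤ ρ ≤ q. If c is small and n is large, the upper bound on ρ gives d ≥ 100, q ≤ 2^d and 2^d − 1 ≥ 2^{cn/ρ²}. □

In Theorem 3 the difficulty lies in the starting columns. We next make the algorithm generate them itself. For this we need to prescribe the columns of an instance.

**Lemma 6.** Let N_0 ⊂ N and k < |N_0|, and let 𝓛 be a list of subsets of N. There is an instance with part set N, at most |N_0|(|𝓛|+1) tools and a suitable magazine size, which has the following properties.

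(a) Every listed set and every k-subset of N_0 is a column.

(b) Every column is contained in one of these sets.

(c) Suppose that two parts outside N_0 lie together in exactly one listed set U. Then U is the only column containing both.

*Proof:* Put h = |N_0| − k. For each U ∈ 𝓛, take a block of h tools, needed by exactly the parts outside U. For each j ∈ N_0, take one tool, needed by j and by all parts outside N_0. Let the magazine size be h less than the number of tools, so that a module must omit at least h tools.

Omitting the block of U gives the column U. Omitting the tools of h parts of N_0 gives the other k parts of N_0. This proves (a).

If a module omits a tool from the block of U, its column lies in U. If it omits no block tool, it omits the tools of at least h parts of N_0, and its column consists of the remaining parts of N_0. This proves (b).

The two parts in (c) together need every tool outside the block of U. A module processing both must therefore omit exactly that block. □

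**Theorem 4.** Let 0 < ε ≤ 1/4. For every sufficiently large n there is an instance with at most n parts and O(n²) tools, in which every singleton is a column, with the following property. Every run of Algorithm CG from the singleton columns has

$$z_t>n^{1/2-\varepsilon}\cdot\mathrm{opt}$$

in each of its first 2^{n^{ε/6}} iterations.

*Proof:* Let d = ⌊n^{ε/5}⌋, and let q be the power of two with 16n^{1/2−ε} ≤ q < 32n^{1/2−ε}. For large n we have d ≥ 100 and d³ ≤ q ≤ 2^d. Take N_0, k and R_0 = {C_1,…,C_r} from Section 5. Put b′ = r+k+2 and r′ = r+2b′. We add three kinds of parts and list the following sets.

- Take *grid parts* w_{ij} for 1 ≤ i ≤ r and 1 ≤ j ≤ b′. List the sets U_i = C_i ∪ {w_{i1},…,w_{ib′}}.
- For each j, list two sets V_j and V′_j, called *V-sets*. Each consists of w_{1j},…,w_{rj} and k+1 new *private parts* of its own. Thus each has b′−1 parts.
- List r′ disjoint *spare sets*, each consisting of q/8 new parts.

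List all singletons as well, and apply Lemma 6. By (5.5), the number of parts is O(d⁸q²) = O(n^{1−2ε/5}), which is at most n for large n. The number of tools is O(n²). The sets U_i, the V-sets and the spare sets cover all parts, so opt ≤ 2r′.

No price exceeds 1. A part that lies in no current column except its singleton has price exactly 1 in every dual optimum. We follow an arbitrary run through three phases.

*Phase 1.* Suppose that only sets U_i have been added, and that one of them is still missing. A missing U_i has profit at least b′. An added U_i has profit at most 1, and all other sets in Lemma 6(a) have fewer than b′ parts. By Lemma 6(b), the chosen column lies in a missing U_i. Since U_i is itself a column, the chosen one contains all its grid parts. By Lemma 6(c), it equals U_i. Hence the first r iterations add U_1,…,U_r in some order.

*Phase 2.* Now a missing V-set has profit at least k+1. Every other set in Lemma 6(a) has profit at most k. As before, the chosen column lies in a missing V-set and contains its private parts, so it equals that set. Hence the next 2b′ iterations add all the V-sets.

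*Phase 3.* Suppose that the further columns added are the F_u with u ≻ v. A feasible π obeys three bounds.

- Its restriction to N_0, multiplied by Λ, is feasible for (D_v). Thus π(N_0) ≤ x^v(N_0)/Λ.
- The grid and private parts are covered by the V-sets, so their total price is at most 2b′.
- The spare parts have total price at most r′q/8.

The three bounds are attained together by taking x^v/Λ on N_0, 0 on the grid parts, 1/(k+1) on the private parts and 1 on the spare parts. So every dual optimum attains each of them. By Lemma 5, every dual optimum equals x^v/Λ on N_0.

Each listed set now has profit at most q/8, whereas F_v has profit 2k/Λ > q/8. By Lemmas 4 and 6, F_v is the only best column. Hence the run passes through all 2^d − 1 states.

In all three phases, z_t > r′q/8 ≥ (q/16)·opt ≥ n^{1/2−ε}·opt. Finally, 2^d − 1 ≥ 2^{n^{ε/6}} for large n. □

## 7. Concluding Remarks

The proposal of [7] reduces the parts grouping problem to a sequence of tool module design problems. We have shown that the length of this sequence is an obstacle in its own right. In the worst case, polynomially many iterations guarantee a factor of order √n and no better. Up to a factor n^ε, this remains so from the singleton columns and for every way of breaking ties. In the instances of Theorems 3 and 4, the module design problem requires only sorting and the comparison of an explicit list of sets.

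The obstacle comes from using optimal shadow prices as the profits. With the same OTMP routine, repeatedly choosing the module that processes the most uncovered parts gives a factor 1 + ln n [12]. Exponential weights approximate the LP to any fixed accuracy with polynomially many calls [15]. Thus the sequential heuristic, which is also described in [7], supplies starting columns of a quality that Algorithm CG may need exponentially many iterations to reach from the singletons.

Theorems 3 and 4 assume exact LP solutions and one added column per iteration. The counter distinguishes its states by exponentially small differences in the objective. We make no claim about stabilized variants or about adding many columns at once. Two quantitative questions also remain. One is the factor log ρ between the exponents of Theorems 1 and 2, which resembles the known gap for cover-free families [5]. The other is whether 2^{Ω(n/ρ²)} iterations can be forced without ties when ρ < n^{3/7}.
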